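# The Capacity of Block Sparse Attention: Optimal Recall over All Token Reorderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sparse attention accelerates video diffusion transformers by reordering the tokens and evaluating only a fraction $\gamma$ of the attention blocks. Many orderings have been proposed, yet it has remained unknown how much attention mass the best one can keep. In this paper, we determine this limit in a Gaussian token model with regional drift, for $N$ tokens and head dimension $d=\Theta(\log N)$. The largest recall over all data-dependent reorderings and all masks is asymptotically $\Phi(\Phi^{-1}(\gamma)+\sqrt{V^*})$, where $V^*$ is the value of an explicit rate allocation problem. A codebook reordering followed by mean pooling attains it. Independent Gaussian tokens are the worst case among sub-Gaussian inputs with concentrated quadratic forms, so the formula also gives a tight guarantee that needs no generative model. As consequences, we obtain the exact coherence threshold above which a Hilbert-type ordering is optimal, and we show that even exact balanced $k$-means can be far from optimal.

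## 1 Introduction

Attention dominates the cost of video diffusion transformers. Most of its mass lies on a small share of the query–key pairs, but efficient kernels can only skip whole $B\times B$ blocks (Dao et al., 2022). Sparse attention methods therefore permute the tokens, hoping to gather the important pairs into few blocks.

These permutations come in two kinds. Position-based methods follow a space-filling curve (Zhang et al., 2025; Hu et al., 2026). Content-based methods cluster the queries and keys (Yang et al., 2025; Luo et al., 2026; Dai et al., 2026). Both are assessed by *recall*, the share of attention mass that the mask keeps.

DFSAttn (Hu et al., 2026) models each token as a block-level component plus independent noise. For a given partition, it bounds the expected recall from below by $\gamma$ times the probability of selecting the right blocks. This bound never exceeds $\gamma$, the recall of a random mask, and it does not optimize the partition. It leaves open the question behind the method: **how much fine-grained sparsity can reordering convert into block sparsity, and which reordering does it?**

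We answer this question in the centered version of that model. The main difficulty is the upper bound. A reordering may inspect every query and key, its blocks may have any shape, and the mask may use the exact attention matrix. Bounding the variance of the block scores is not enough, because non-Gaussian scores can have higher recall than Gaussian scores of the same variance. We show that every partition can be refined so that its block masses form an approximate mixture of log-normal laws. We then bound the variance of each component by a counting argument.

Our contributions are the following:

- We determine the asymptotically optimal recall over all reorderings and masks, for every budget and every bounded spectrum, and give an algorithm that attains it (Theorem 4.3).
- We prove a tight recall guarantee for deterministic inputs, which allows spatiotemporal dependence between tokens (Theorem 4.5).
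- We characterize when a position-based ordering is optimal, and quantify the loss of $k$-means (Corollaries 4.6 and 4.7).

## 2 Related Work

### 2.1 Sparse attention

SVG2 (Yang et al., 2025) forms blocks by Euclidean $k$-means. Later methods couple the two partitions (Luo et al., 2026), use a metric induced by the queries (Nordenram & Dittmann, 2026; Dai et al., 2026), or cluster in a low-dimensional projection (Yu et al., 2026). COBS (Tian et al., 2026) and PARK (Dai et al., 2026) analyze the error of pooled scores. Haverbeck et al. (2026) prove conditional hardness of finding the important tokens in the worst case. To our knowledge, no earlier work determines the recall of the best reordering. Our upper bound holds regardless of running time.

### 2.2 Quantization and normal approximation

The closest result is that of Ordentlich & Polyanskiy (2024), who determine the optimal mean squared error for quantized products of i.i.d. Gaussian matrices. For a flat spectrum, our $V_1/\beta^2$ is one minus their distortion–rate function. The critical rate of about $0.906$ bits, and the need to discard coordinates below it, are their discoveries. Hadar et al. (2019) study the related problem of estimating a correlation with limited communication. Recall depends on the whole law of the block masses, which these squared-error results do not determine.

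Normal approximation of inner products has been studied for log-concave vectors (Jiang et al., 2019; Liu, 2026). Our vectors are drawn from adversarial finite sets, so we prove the version we need. Its smoothing step is inspired by the Gaussian shift argument of Latała (2006). We also use energy increments (Frieze & Kannan, 1999), a change of measure as in adaptive data analysis (Dwork et al., 2015), and channel simulation by rejection sampling (Harsha et al., 2010).

## 3 Preliminary

### 3.1 Full attention in whitened coordinates

Consider one head with $N$ centered queries and keys. After whitening both families and taking a singular value decomposition, the logits and attention weights are

$$L_{ij}=\frac{\langle x_i,\Lambda y_j\rangle}{\sqrt d},\qquad A_{ij}=\frac{e^{L_{ij}}}{\sum_{j'}e^{L_{ij'}}}.$$

Here $x_i,y_j\in\mathbb R^d$, and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d\ge0)$ is the *spectrum* of the head. We write $\beta^2=\frac1d\sum_a\lambda_a^2$ for the logit variance.

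### 3.2 Block sparse attention with reordering

A *reordering* partitions the queries, and separately the keys, into $M=N/B$ blocks of size $B$. Let $u(i)$ and $v(j)$ be the block indices. A mask $\mathcal M\in\{0,1\}^{M\times M}$ has *budget* $\gamma$ if it has at most $\gamma M^2$ ones. Its recall is

$$\mathcal R=\frac1N\sum_{i,j}A_{ij}\,\mathcal M_{u(i)v(j)}.$$

The *capacity* $\mathcal R^*(\gamma)$ is the maximum of $\mathcal R$ over all reorderings and all masks of budget $\gamma$. The maximum is taken after the tokens are seen. The *pooled score* $\hat S_{uv}$ is the logit of the two block means, which equals the average of $L_{ij}$ over the block pair.

Throughout, logarithms are natural, $\gamma\in(0,1)$ and $c>0$ are fixed, and

$$d\to\infty,\qquad B\to\infty,\qquad cd\le\log M\le\log N=O(d),\qquad c\le\beta\le\lambda_1=O(1).$$

The block size may grow arbitrarily slowly.

## 4 Motivation and Main Results

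### 4.1 A guiding calculation

Suppose that a Gaussian logit is the sum of a block-level part of variance $V$ and an independent remainder. Keeping the blocks with the largest block-level part gives recall

$$\Psi_\gamma(V):=\Phi\big(\Phi^{-1}(\gamma)+\sqrt V\big),$$

where $\Phi$ is the standard normal distribution function. A random mask has $V=0$, and a token-level oracle has $V=\beta^2$. A block index carries $\log M$ nats about its token. This suggests viewing a reordering as a lossy code that spends $\log M$ nats to maximize $V$. The next subsection makes this precise.

### 4.2 Theoretical limit

**Assumption 4.1 (Token model).** The positions are divided into fixed regions of size $P$, where $B\mid P$, $P\mid N$ and $\log(N/P)\ge cd$. The queries are

$$x_i=\tau\,\xi_{\mathrm{reg}(i)}+\sigma\,\varepsilon_i,$$

where all drifts $\xi$ and noises $\varepsilon$ are independent $\mathcal N(0,I_d)$ vectors. The constants $\tau\ge0$ and $\sigma>0$ satisfy $\tau^2+\sigma^2=1$. The key family has the same law. The two families may depend on each other arbitrarily.

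For $P=B$, this is the model of Hu et al. (2026) with the deterministic centroids set to zero. For $\tau=0$, the tokens are i.i.d., and we take $P=B$.

**Definition 4.2 (Block signal).** For $s\in(0,1]$ and $r\ge0$, let

$$V_s(r)=\max\Big\{\frac1d\sum_{a=1}^d\lambda_a^2\big(1-s^2e^{-2R_a}\big)^2:\ R_a\ge0,\ \frac1d\sum_{a=1}^dR_a\le r\Big\}.\tag{1}$$

Each summand has derivative at most $\lambda_1^2$ in $R_a$, so $V_s$ is $\lambda_1^2$-Lipschitz. From now on,

$$r=\frac{\log(N/B)}d,\qquad r_0=\frac{\log(P/B)}d.$$

**Theorem 4.3 (Capacity of block sparse attention).** *Under Assumption 4.1, let $V^*=\max\{V_\sigma(r_0),\,V_1(r)\}$. Then*

$$\mathcal R^*(\gamma)-\Psi_\gamma(V^*)\to0\quad\text{in probability}.$$

*The same holds for the recall of Algorithm 1, which keeps the $\lfloor\gamma M\rfloor$ largest pooled scores in each row.*

The two terms of $V^*$ correspond to two strategies. The *local* strategy clusters inside each region, and so resolves the drift for free. The *global* strategy ignores positions and has more blocks to choose from. No combination of the two improves on the better one.

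The guarantee of the global strategy holds far beyond the Gaussian model.

**Definition 4.4 (Regular family).** A deterministic family $x_1,\dots,x_N$ is *regular* if, for a constant $K$ independent of $d$ and for all vectors $\theta$ and matrices $\Theta$,

$$\frac1N\sum_ie^{\langle\theta,x_i\rangle}\le Ke^{K|\theta|^2},\qquad\frac1N\sum_i\big(x_i^\top\Theta x_i-\operatorname{tr}\Theta\big)^2\le K\|\Theta\|_F^2.\tag{2}$$

**Theorem 4.5 (Gaussian tokens are the worst case).** *For all regular query and key families,*

$$\mathcal R^*(\gamma)\ge\Psi_\gamma(V_1(r))-o(1).$$

*With probability $1-o(1)$, i.i.d. Gaussian families are regular and attain this bound up to $o(1)$.*

### 4.3 Determinants of an optimal reordering

**Regional coherence.** When the regions are dyadic cubes, a Hilbert curve lists them one after another. For $P=B$, its blocks are exactly the regions.

**Corollary 4.6 (When position is enough).** *Under Assumption 4.1 with $P=B$, use the regions as blocks. The best mask then has recall $\Psi_\gamma(\tau^4\beta^2)+o(1)$ in probability. This ordering is asymptotically optimal among all reorderings if and only if $\tau^4\beta^2\ge V_1(r)-o(1)$.*

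The value $V^*$ is nondecreasing in $\tau$. If denoising raises $\tau$, this is consistent with the growth of recall across diffusion steps reported by Hu et al. (2026).

**Rate allocation.** Let $R_*\approx0.628$ be the positive root of $e^{2R}=1+4R$. It is the unique maximizer of $(1-e^{-2R})^2/R$, and the maximum is $\kappa\approx0.8145$. For $\Lambda=\beta I$ and $r\le R_*$, it follows that

$$V_1(r)=\kappa\beta^2r+O(1/d).\tag{3}$$

This value is reached by giving rate $R_*$ to $\lfloor(\log M)/R_*\rfloor\approx1.1\log_2M$ channels and ignoring the others.

**Corollary 4.7 (Loss of $k$-means).** *Under Assumption 4.1, let $\tau=0$ and $\Lambda=\beta I$. Partition the queries, and the keys, into blocks of size $B$ that exactly minimize the within-block sum of squares. With probability $1-o(1)$, every mask of budget $\gamma$ has recall at most*

$$\Psi_\gamma\big(\beta^2(1-e^{-2r})^2\big)+o(1).$$

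For every fixed $r<R_*$, this is strictly below the capacity. For small $r$, $k$-means gains $O(r)$ over a random mask, whereas the optimum gains $\Theta(\sqrt r)$.

## 5 Method

The algorithm runs in the mode that attains $V^*$. We describe it for queries. Keys are treated in the same way, with independent randomness.

### 5.1 Segments and rates

In *local mode*, the segments are the regions, $\bar x_i$ is the mean of the region of $i$, and $s^2=\sigma^2(1-1/P)$. In *global mode*, we cut the sequence into $d$ segments of length $B\lfloor M/d\rfloor$ or $B\lceil M/d\rceil$, and set $\bar x_i=0$ and $s=1$. In both modes, let $H$ be the smallest segment length, and put

$$g_i=(x_i-\bar x_i)/s,\qquad r'=\big(\log(H/B)-3d^{2/3}\big)_+/d.$$

### 5.2 Codebook reordering and pooled scoring

Given rates $R_a$, let $\rho=\mathrm{diag}(1-e^{-2R_a})$. Let $f(\cdot\mid g)$ be the density of $\mathcal N(\rho^{1/2}g,I-\rho)$ relative to $\mathcal N(0,I)$. Set $T=e^{dr'+d^{2/3}}$ and $J=\lceil Te^{d^{2/3}}\rceil$.

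> **Algorithm 1 (Codebook reordering)**
>
> **Step 1: Rate allocation.** Choose rates attaining $V_s(r')$.
>
> **Step 2: Reordering.** If $r'=0$, cut each segment into blocks as it stands. Otherwise, do the following independently in each segment.
> - Draw $J$ codewords i.i.d. from $\mathcal N(0,I)$.
> - Each token $i$ scans them in order and accepts $w$ with probability $\min\{1,f(w\mid g_i)/T\}$. Let $w_i$ be its first accepted codeword, or the first codeword if it accepts none.
> - Cut the tokens sharing a codeword into blocks of size $B$. Pack the leftover tokens into blocks arbitrarily.
>
> **Step 3: Selection.** Keep the $\lfloor\gamma M\rfloor$ largest pooled scores in each row.

Given the whitened tokens and the rates, the cost is $O(NMd)$. This is an $O(1/B)$ fraction of the cost of full attention.

## 6 Comparison

Table 1 evaluates the limiting formulas at $N=120{,}000$, $B=d=128$ and $\gamma=0.2$, for a flat spectrum with $\beta=2$. Here the threshold of Corollary 4.6 is $\tau^2\approx0.21$. The entries illustrate the formulas and are not measurements.

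**Table 1.** Limiting recall.

| Scheme | $\sqrt V/\beta$ | Recall |
|---|---|---|
| Random mask (also the largest value of the DFSAttn bound) | $0$ | 0.20 |
| Exact balanced $k$-means, $\tau=0$ (upper bound) | $1-e^{-2r}$ | 0.26 |
| Capacity, $\tau=0$ | $\sqrt{\kappa r}$ | 0.34 |
| Capacity, $\tau^2=0.5$ and $P=B$ | $\tau^2$ | 0.56 |
| Token-level oracle | $1$ | 0.88 |

## 7 Conclusion

We determined the optimal recall of block sparse attention over all reorderings in a drift-plus-noise token model, and its worst case over regular inputs. In the model, the optimum is attained either inside regions or without using positions at all, and mean pooling then suffices for selection. The results are asymptotic, and our proofs give no useful convergence rate. They assume a fixed budget and bounded logit variance. Vanishing budgets, sharply peaked attention and an evaluation on trained models remain open.

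## A Lemmas

Once the tokens are fixed, $\mathbb E$ refers to independent uniform token indices and to auxiliary randomness. The letter $G$ denotes a standard Gaussian variable or vector. Lemmas A.2–A.5 hold along every sequence of instances, so their error terms are uniform over partitions and masks. Bounded parameters such as $\beta$ may be assumed to converge, by passing to subsequences.

A regular family has $|\mathbb Ex|=O(1)$. Taking $\theta=x_i/(2K)$ in (2) shows that $\max_i|x_i|^2=O(d)$. For an index set $\mathcal T$ of size $pN$ and any $|\psi|\le1$, Cauchy–Schwarz and (2) give

$$\big\|\mathbb E[(xx^\top-I)\psi\mid\mathcal T]\big\|_F\le\sqrt{K/p}.\tag{4}$$

We call $p$ the *density* of $\mathcal T$.

**Lemma A.1 (Gaussian tokens are regular).** *Let $z_1,\dots,z_N$ each have law $\mathcal N(0,I_{d'})$, with $d'\le2d$. If the subfamilies in different regions are independent, the family is regular with probability $1-o(1)$.*

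*Proof.* There are $n\ge e^{cd}$ regions. The empirical second-moment operator of $z_iz_i^\top-I$ is an average of $n$ independent terms, each of mean squared Frobenius norm $O(d^4)$. It is therefore within $o(1)$ of its expectation, whose operator norm is $2$. This gives the second condition in (2).

Let $\phi$ be the Hilbert space feature map with $\langle\phi(z),\phi(z')\rangle=e^{\langle z,z'\rangle}$. Fix $\alpha>0$ with $\alpha^2<\min\{c/5,1/4\}$. The average of $\phi(\alpha z_i)$ has variance at most $\mathbb Ee^{\alpha^2|G|^2}/n\le e^{4\alpha^2d}/n$. For $|\theta|\le\alpha^2\sqrt d$, we have $\|\phi(\theta/\alpha)\|^2\le e^{\alpha^2d}$. So with probability $1-o(1)$, the average of $e^{\langle\theta,z_i\rangle}$ is at most $e^{|\theta|^2/2}+1$ for all these $\theta$. For larger $\theta$, use $\max_i|z_i|=O(\sqrt d)$, which holds by a union bound. ∎

Call a random vector $W$ of dimension $O(d)$ *admissible* if, for a constant $K$ and a positive integer $h=o(\sqrt d)$,

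$$\mathbb Ee^{\langle\theta,W\rangle}\le e^{h+K|\theta|^2}\ \ \text{for all }\theta,\qquad\sup_{|\psi|\le1}\big\|\mathbb E[(WW^\top-\mathbb EWW^\top)\psi(W)]\big\|_F=o(\sqrt d).\tag{5}$$

Linear maps of bounded operator norm preserve admissibility. Standard Gaussian vectors and uniform members of regular families are admissible. So is a concatenation of boundedly many independent vectors of these two kinds, because each cross term $x^\top\Theta x'$ has second moment $O(\|\Theta\|_F^2)$.

**Lemma A.2 (Normal approximation).** *Let $W,Z$ be independent and admissible. Any fixed number of forms $W^\top\Theta Z/\sqrt d$ with $\|\Theta\|=O(1)$ are jointly asymptotically centered Gaussian, with covariance given by their second moments.*

*Proof.* By the Cramér–Wold device, it suffices to treat $L=\langle W,Z\rangle/\sqrt d$.

*Reduction.* Let $\Pi$ be an orthogonal projection. Integrating (5) over $\theta=\Pi G/(2\sqrt K)$ and applying Jensen's inequality gives

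$$\mathbb Ee^{|\Pi Z|^2/(8K)}\le e^h2^{\operatorname{rank}\Pi/2},\qquad\mathbb E|\Pi Z|^2\le8K(h+\operatorname{rank}\Pi).$$

The same holds for $W$, so $\mathbb E|W|^2=O(d)$ and $\|\mathbb EWW^\top\|=O(h)$. Deleting the top $h$ eigendirections of $\mathbb EZZ^\top$ thus changes $L$ by $O(h/\sqrt d)$ in $L^2$. The remaining eigenvalues are at most $16K$. Setting $Z$ to zero when $|Z|^2>Cd$, for a large constant $C$, changes $Z$ and $L$ by $o(1)$ in $L^2$. Both operations preserve the second condition in (5).

Writing $\zeta=Z/\sqrt d$ and $\Sigma=\mathbb E\zeta\zeta^\top$, we may therefore assume

$$|\zeta|=O(1),\qquad\|\Sigma\|=O(1/d),\qquad\sup_{|\psi|\le1}\|\mathbb E[(\zeta\zeta^\top-\Sigma)\psi]\|_F=o(d^{-1/2}).\tag{6}$$

In particular, $|\mathbb E[\zeta\psi]|=O(d^{-1/2})$ for bounded $\psi$. Let $\nu=\mathbb EL^2=O(1)$. Since $\|\Sigma\|_F=O(d^{-1/2})$, condition (5) for $W$ gives $\mathbb E|W^\top\Sigma W-\nu|=o(1)$.

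*A differential equation.* Let $\varphi(t)=\mathbb Ee^{\mathrm itL}$, with $t$ in a bounded interval, and define

$$F(x)=\mathbb E_\zeta\big[(\zeta-\mathrm it\Sigma x)\,e^{\mathrm it\langle x,\zeta\rangle}\big].$$

Then $\mathbb E|F(W)|^2=O(1/d)$, and

$$\varphi'(t)=-t\nu\varphi(t)+\mathrm i\,\mathbb E[W^\top F(W)]+o(1).$$

It remains to show that $\mathbb E[W^\top F(W)]\to0$ uniformly in $t$.

*A noisy copy of $W$ nearly determines $F(W)$.* Fix $\eta>0$ and let $\tilde W=W+\eta G$. Put

$$\omega=e^{\mathrm it\langle z,\zeta\rangle+t^2\eta^2|\zeta|^2/2},\qquad\tilde F(z)=\mathbb E_\zeta[(\zeta-\mathrm it\Sigma z)\,\omega].$$

The weight $\omega$ is bounded by a constant depending on $\eta$. Gaussian integration and differentiation give

$$\mathbb E_G\tilde F(x+\eta G)=F(x)+t^2\eta^2\Sigma\,\mathbb E_\zeta[\zeta e^{\mathrm it\langle x,\zeta\rangle}]=F(x)+O(d^{-3/2}),$$

$$\nabla\tilde F(z)=\mathrm it\,\mathbb E_\zeta[(\zeta\zeta^\top-\Sigma)\omega]+t^2\Sigma z\,\mathbb E_\zeta[\zeta^\top\omega].$$

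By (6), $\|\nabla\tilde F(z)\|_F\le o(d^{-1/2})+O(|z|d^{-3/2})$. Apply the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le\mathbb E|\nabla f(G)|^2$ to each coordinate, conditionally on $W$. This yields

$$\mathbb E|\tilde F(\tilde W)-F(W)|^2=o(1/d).$$

*The noisy copy says little about $W$.* Let $\hat W=\mathbb E[W\mid\tilde W]$. The Donsker–Varadhan inequality and (5) give

$$\langle\theta,\hat W\rangle\le\mathrm{KL}(P_{W\mid\tilde W}\,\|\,P_W)+h+K|\theta|^2.$$

Take $\theta=\hat W/(2K)$ and use $I(W;\tilde W)\le\mathbb E|W|^2/(2\eta^2)$. Then $\mathbb E|\hat W|^2\le Cd/\eta^2+4Kh$, with $C$ independent of $\eta$.

Since $W-\hat W$ is orthogonal to functions of $\tilde W$,

$$\mathbb E[W^\top F(W)]=\mathbb E\big[(W-\hat W)^\top(F(W)-\tilde F(\tilde W))\big]+\mathbb E[\hat W^\top F(W)].$$

By Cauchy–Schwarz, the right side is $o(1)+O(1/\eta)$. Let $d\to\infty$ and then $\eta\to\infty$. ∎

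**Lemma A.3 (Softmax normalization).** *For regular families, $\mathbb Ee^{2|L|}=O(1)$. Uniformly over reorderings and masks,*

$$\mathcal R=\mathbb E[\mathcal M\,e^{L-\beta^2/2}]+o(1).$$

*Proof.* By (2) and $|x_i|^2=O(d)$, the average of $e^{\pm2L_{ij}}$ over $j$ is bounded uniformly in $i$. Let $Z_i$ be the average of $e^{L_{ij}-\beta^2/2}$ over $j$.

Take any set of queries whose density is bounded below. By (2) and (4), a uniform member is admissible, and its logits have second moment $\beta^2+o(1)$. Lemma A.2 and uniform integrability show that $Z_i$ has average $1+o(1)$ on this set. Apply this to $\{Z_i>1\}$ and to its complement, noting that sets of vanishing density contribute $o(1)$. We get

$$\mathbb E\big|NA_{ij}-e^{L_{ij}-\beta^2/2}\big|=\mathbb E|1-Z_i|=o(1).\qquad∎$$

We next refine an arbitrary partition. Given a collection of disjoint index sets, called *cells*, we draw $m$ *replicas* as follows. Choose a cell with probability proportional to its size, then choose $m$ independent uniform tokens from it. Let $b=\min\{\lfloor\sqrt B\rfloor,d\}$, which tends to infinity.

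**Lemma A.4 (Cells and types).** *Take any partition of a regular family into blocks of size $B$. The blocks can be split into cells, and cells covering a $1-o(1)$ fraction of the tokens can be grouped into types, so that:*

1. *Each type has density at least $d^{-1/2}$, and its cells have size at least $\max\{Bd^{-3/2},\sqrt b\}$.*
2. *Each type is local or spread. In a local type, every cell lies in one region. In a spread type, no region makes up more than a fraction $b^{-1/2}$ of any cell.*
3. *For fixed $m$, the replica vector $(x^1,\dots,x^m)$ of a type is admissible, uniformly over types.*

*If the blocks are the regions, all types are local.*

*Proof.* For a vector-valued function $f$ with mean $f_C$ on a set $C$, define

$$\operatorname{osc}(f;C)=\max_{|\psi|\le1}\big|\mathbb E[(f-f_C)\psi\mid C]\big|.$$

The maximum is attained by the sign of a linear function of $f-f_C$. Splitting $C$ by this sign raises the mean squared norm of the conditional mean of $f$ on $C$ by at least $\operatorname{osc}(f;C)^2$. We call this mean squared norm, summed over sets with their densities as weights, the *energy*.

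Let $\ell=64^k$, where $k\to\infty$ so slowly that $k2^\ell\le\sqrt b$.

*Cells.* In each block, every intersection with a region that has at least $B/b$ tokens becomes a local part. The rest of the block is its spread part. Split all parts by the rule above with $f=x$, for $\ell$ rounds. The energy is at most $\mathbb E|x|^2\le2d$. Hence at some stage

$$\mathbb E\operatorname{osc}(x;\text{cell})^2\le2d/\ell.\tag{7}$$

Use the cells of that stage. Discard local cells smaller than a fraction $b^{-1/2}$ of their part, and spread cells smaller than $Bb^{-1/2}$. The discarded density is at most $2\cdot2^\ell/\sqrt b\le2/k$. The remaining cells have the sizes and shapes required in 1 and 2.

*Types.* Let $\mu$ be the mean of a token's cell. Start from two sets: the union of the remaining local cells and the union of the remaining spread cells. Split them for $k$ rounds with $f=\mu\mu^\top$, which never cuts a cell.

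On a union of cells $\mathcal T$ of density $p$, we have $0\preceq\mathbb E[\mu\mu^\top\mid\mathcal T]\preceq\mathbb E[xx^\top\mid\mathcal T]$. By (4), the energy is at most $\sum_{\mathcal T}p(2d+2K/p)\le3d$. So at some stage, $\sum_{\mathcal T}p\operatorname{osc}(\mu\mu^\top;\mathcal T)^2\le3d/k$. The types are the sets of that stage that satisfy

$$p\ge4^{-k},\qquad\operatorname{osc}(\mu\mu^\top;\mathcal T)^2\le d/\sqrt k.\tag{8}$$

This discards a density of at most $2^{1-k}+3/\sqrt k$. Also $4^{-k}\ge d^{-1/2}$.

*Admissibility.* Hölder's inequality gives the first condition in (5), with constant $mK$ and $h=O(k)$. For the second, the diagonal blocks $x^lx^{l\top}$ are controlled by (4). For an off-diagonal block, write

$$x^1x^{2\top}=\mu\mu^\top+(x^1-\mu)x^{2\top}+\mu(x^2-\mu)^\top.$$

The first term is controlled by (8), and the other two have mean zero. To treat the second, draw the replicas from all cells, including discarded ones, and put

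$$e=\mathbf 1_{\mathcal T}\,\mathbb E[(x^1-\mu)\psi\mid\text{cell},x^2,\dots,x^m].$$

Then $|e|\le\operatorname{osc}(x;\text{cell})$. By Cauchy–Schwarz and (7),

$$\big\|\mathbb E[(x^1-\mu)x^{2\top}\psi\mid\mathcal T]\big\|_F=p^{-1}\|\mathbb E[e\,x^{2\top}]\|_F\le4^k\big(\|\mathbb Exx^\top\|\,\mathbb E|e|^2\big)^{1/2}=O(2^{-k}\sqrt d).$$

The third term is handled identically, using $\mathbb E\mu\mu^\top\preceq\mathbb Exx^\top$. ∎

For a query type $\mathcal T$, let $S=\mathbb E[\mu\mu^\top\mid\mathcal T]$. Define $S'$ likewise for a key type. The *signal* of the pair of types is

$$\nu=\operatorname{tr}(\Lambda S\Lambda S')/d.$$

**Lemma A.5 (Signal bounds recall).** *Apply Lemma A.4 to both sides of a reordering of regular families. Let $0\le V=O(1)$. Suppose that $\nu\le V+o(1)$ on type pairs covering a $1-o(1)$ fraction of all token pairs. Then $\mathbb E\hat S^2\le V+o(1)$, and every mask of budget $\gamma$ has recall at most $\Psi_\gamma(V)+o(1)$.*

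*Proof.* On a type pair, $\mathbb E[L\mid\text{cells}]$ has second moment $\nu$. Since $\hat S=\mathbb E[L\mid\text{blocks}]$ and $\mathbb EL^4=O(1)$, Jensen's inequality gives the first claim.

Fix $\Gamma>0$. Let $w(L)=\min\{e^{L-\beta^2/2},\Gamma\}$ and $Y=\mathbb E[w(L)\mid\text{cells}]$. The mask is constant on pairs of cells. By Lemma A.3, for every $t>0$,

$$\mathcal R\le\mathbb E[\mathcal MY]+O(1/\Gamma)+o(1)\le t\gamma+\mathbb E(Y-t)_++O(1/\Gamma)+o(1).\tag{9}$$

Condition on a type pair. Draw replicas on both sides, and let $L^l=\langle x^l,\Lambda y^l\rangle/\sqrt d$. Then $\mathbb EY^m=\mathbb E\prod_{l\le m}w(L^l)$. The $L^l$ have second moments $\beta^2+o(1)$ by (4), and cross moments $\nu$. By Lemmas A.2 and A.4, they are asymptotically distributed as $\sqrt\nu\,G_0+\sqrt{\beta^2-\nu}\,G_l$, with independent $G_0,\dots,G_m$.

Since $Y$ is bounded, its moments determine its limit law. This is the law of

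$$\mathbb E\big[w\big(\sqrt\nu\,G_0+\sqrt{\beta^2-\nu}\,G_1\big)\,\big|\,G_0\big]\le e^{\sqrt\nu\,G_0-\nu/2}.$$

The function $\nu\mapsto\mathbb E(e^{\sqrt\nu G-\nu/2}-t)_+$ is continuous, and it is nondecreasing by Jensen's inequality. Average over type pairs in (9) and let $\Gamma\to\infty$ to obtain

$$\mathcal R\le t\gamma+\mathbb E(e^{\sqrt VG-V/2}-t)_++o(1).$$

For $t=\exp(-\sqrt V\,\Phi^{-1}(\gamma)-V/2)$, the right side is $\Psi_\gamma(V)+o(1)$. ∎

The next lemma limits how tight the cells can be, even though they are chosen after seeing the tokens. Set $(g,H,s)=(\varepsilon,P,\sigma)$ for a local type and $(g,H,s)=(x,N,1)$ for a spread type. Let $D$ be the within-cell covariance of $g$, averaged over the tokens of the type.

**Lemma A.6 (Rate constraint).** *Fix $\delta\in(0,1)$. Under Assumption 4.1, with probability $1-o(1)$, every collection of disjoint cells with properties 1 and 2 of a type satisfies*

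$$-\tfrac12\log\det(D+\delta I)\le\log(H/B)+\delta d.$$

*Proof.* We treat the two cases in parallel. Two indices *conflict* if they are equal (local case) or lie in the same region (spread case). Along a fixed list without conflicts, the vectors $g_i$ are i.i.d. standard Gaussian. Let $\alpha=\delta/3$ and $n=d^2$, and let $m$ be a constant chosen below.

*An event that does not involve the cells.* Let $\mathcal D$ be the set of symmetric matrices $\Delta\succeq\alpha I$ with entries in $(\alpha/d)\mathbb Z\cap[-d^2,d^2]$. Then $\log|\mathcal D|=O(d^2\log d)$. Writing $\phi_\Delta$ for the $\mathcal N(0,\Delta)$ density, define the likelihood ratio

$$f_\Delta(g^1,\dots,g^m)=\int\prod_{l=1}^m\frac{\phi_\Delta(g^l-z)}{\phi_I(g^l)}\,\phi_I(z)\,dz.$$

A *reference tuple* consists of $m$ independent uniform indices. They are taken from one uniformly chosen region in the local case, and from all positions in the spread case. For $n$ independent reference tuples, let

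$$\Xi_\Delta=\mathbb E_{\mathrm{ref}}\Big[\mathbf 1\{\text{no conflicts among the }nm\text{ indices}\}\prod_{\text{tuples}}f_\Delta\Big].$$

Over the tokens, $\Xi_\Delta$ has expectation at most $1$. So with probability $1-o(1)$, we have $\Xi_\Delta\le d|\mathcal D|$ for all $\Delta\in\mathcal D$. By Lemma A.1, we may also assume that $g$ is regular. Fix such tokens.

*Tight cells have a large likelihood ratio.* Take any collection of cells as in the statement. Rounding $D+2\alpha I$ gives $\Delta\in\mathcal D$ with $D+\alpha I\preceq\Delta\preceq D+\delta I$. Consider replicas from a cell on which $g$ has mean $\bar g$. Changing measure to $z\sim\mathcal N(\bar g,\alpha I)$ and applying Jensen's inequality gives $\log f_\Delta\ge U$, where

$$U=\frac12\sum_{l=1}^m\Big(|g^l|^2-\log\det\Delta-(g^l-\bar g)^\top\Delta^{-1}(g^l-\bar g)-\alpha\operatorname{tr}\Delta^{-1}\Big)-\mathrm{KL}\big(\mathcal N(\bar g,\alpha I)\,\|\,\mathcal N(0,I)\big).$$

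We always have $|U|=O(d)$. The divergence is at most $C_\delta d$, with $C_\delta$ independent of $m$. Moreover $\operatorname{tr}(\Delta^{-1}(D+\alpha I))\le d$, and $\mathbb E|g^l|^2=d+o(d)$ by (4). Hence

$$\mathbb EU\ge-\tfrac m2\log\det\Delta-C_\delta d-o(d).\tag{10}$$

*Change of measure.* Draw $n$ replica tuples in turn. Condition each to have no conflict within itself or with earlier tuples. By properties 1 and 2, each conditioning event fails with probability at most

$$m^2b^{-1/2}+nm^2P\sqrt d/N=o(1).$$

So (10) still holds for each tuple.

Let $p$ be the density of the collection. Before conditioning, a tuple from a cell $C$ has $p^{-1}(H/|C|)^{m-1}$ times its reference probability. After conditioning, this ratio is at most $2\sqrt d\,(Hd^{3/2}/B)^m$. Jensen's inequality now gives

$$n\big(-\tfrac m2\log\det\Delta-C_\delta d-o(d)\big)\le\log\mathbb E\prod_{\text{tuples}}f_\Delta\le\log\Xi_\Delta+nm\log(H/B)+O(n\log d).$$

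Choose $m\ge2C_\delta/\delta$, divide by $nm$, and use $\Delta\preceq D+\delta I$. ∎

The last lemma analyzes the algorithm and uses the notation of Section 5. Put $\hat x_i=\bar x_i+s\rho^{1/2}w_i$, or $\hat x_i=\bar x_i$ if $r'=0$. Define $\hat y_j$ likewise. These vectors are constant on all blocks except leftover blocks. Let $\tilde S=\langle\hat x_i,\Lambda\hat y_j\rangle/\sqrt d$ if neither block is leftover, and $\tilde S=0$ otherwise. Then $\tilde S$ is a function of the block pair.

**Lemma A.7 (Codebook guarantee).** *Fix the tokens. Assume that $(x_i)$ is regular in global mode, or that $(\bar x_i/\sqrt{1-s^2},\,g_i)$ is regular in local mode. Assume the same for the keys, and that $V=V_s(r')$ is bounded away from zero. Then:*

1. *The pair $(L,\tilde S)$ is asymptotically centered Gaussian, with variances $\beta^2$ and $V$ and covariance $V$.*
2. *Let $\bar S$ be any block score with $\bar S-\tilde S\to0$ in probability. Keeping its $\lfloor\gamma M\rfloor$ largest entries in each row gives expected recall $\Psi_\gamma(V)+o(1)$.*

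*Proof.* Consider the ideal codeword $w=\rho^{1/2}g+(I-\rho)^{1/2}G$. We first show that it may replace the actual one. This is immediate if $r'=0$, so let $r'>0$. The leftover fraction is at most $JB/H=o(1)$. We have

$$\log f(w\mid g)=\sum_aR_a+\tfrac12(|w|^2-|G|^2).$$

By (2), the last term has second moment $O(d)$. So the probabilities $e_i=\mathbb P(f(w\mid g_i)>T)$ have average $o(1)$.

The first accepted codeword of token $i$ has relative density proportional to $\min\{f,T\}$. Its law is therefore within $e_i$ of the ideal law in total variation. All trials fail with probability at most $\exp(-(1-e_i)J/T)$.

Take a uniform query $i$ and two uniform keys $j,j'$. With probability $1-o(1)$, they use three independent codebooks. At a cost of $o(1)$ in total variation, we may thus give all three ideal codewords.

For ideal codewords, $(x,\hat x)$ and $(y,\hat y,y',\hat y')$ are independent and admissible. By (4), both $\mathbb E\hat x\hat x^\top$ and $\mathbb Ex\hat x^\top$ are within $O(1)$, in Frobenius norm, of

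$$(1-s^2)I+s^2\rho=\mathrm{diag}(1-s^2e^{-2R_a}).$$

The same holds for keys, and $|\mathbb E\hat y|=O(1)$. Lemma A.2 gives claim 1. It also shows that the scores at $(i,j)$ and $(i,j')$ are asymptotically independent.

For claim 2, let $t=-\sqrt V\,\Phi^{-1}(\gamma)$, and let $\pi_i$ be the fraction of keys with $\bar S\ge t$ in row $i$. We have shown that $\mathbb E\pi_i\to\gamma$ and $\mathbb E\pi_i^2\to\gamma^2$. The threshold mask and the top-$\lfloor\gamma M\rfloor$ mask are nested in each row. They therefore differ on an expected $o(1)$ fraction of pairs. By Lemma A.3, the expected recall is

$$\mathbb E[e^{L-\beta^2/2}\,\mathbf 1\{\tilde S\ge t\}]+o(1).$$

In the Gaussian limit, the exponential weight shifts the mean of $\tilde S$ by $V$. The expression equals $\Psi_\gamma(V)+o(1)$. ∎

## B Proofs of the Main Results

**Theorem 4.3 (restated).** *Under Assumption 4.1, the capacity and the recall of Algorithm 1 both equal $\Psi_\gamma(V^*)+o(1)$ in probability.*

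*Proof.* Lemma A.6 holds for every fixed $\delta$, hence also for some $\delta=\delta_d\to0$. With probability $1-o(1)$, its conclusion holds for both queries and keys. By Lemma A.1, we may also assume that the tokens, the noises and the families in Lemma A.7 are regular. Each of these events concerns only one side, so the dependence between queries and keys plays no role. Fix such tokens.

*Upper bound.* Take any reordering and apply Lemma A.4. For each type, with $(g,H,s)$ and $D$ as in Lemma A.6,

$$S=\mathbb E[xx^\top\mid\mathcal T]-s^2D,\qquad0\preceq D\preceq\mathbb E[gg^\top\mid\mathcal T].$$

By (4), both conditional second moments are within $O(d^{1/4})$ of $I$ in Frobenius norm. Let $D^\circ$ be $D$ with its eigenvalues capped at $1$, and let $t_1\le\dots\le t_d$ be the eigenvalues of $D^\circ$. Monotonicity of eigenvalues gives

$$\|D-D^\circ\|_F=O(d^{1/4}),\qquad\|S-(I-s^2D^\circ)\|_F=O(d^{1/4}).$$

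Define $R_a\ge0$ by $e^{-2R_a}=(t_a+\delta)/(1+\delta)$. Capping changes the log-determinant in Lemma A.6 by at most $\operatorname{tr}(D-D^\circ)=o(d)$. Therefore

$$t_a=e^{-2R_a}+O(\delta),\qquad\sum_aR_a\le\log(H/B)+o(d).\tag{11}$$

Von Neumann's trace inequality bounds the trace of a product of two positive semidefinite matrices by the sum of the products of their sorted eigenvalues. Together with (1) and (11), it gives

$$\frac1d\|\Lambda S\|_F^2\le\frac1d\sum_a\lambda_a^2(1-s^2t_a)^2+o(1)\le V_s\Big(\frac{\log(H/B)}d\Big)+o(1).\tag{12}$$

The main term on the right is $V_\sigma(r_0)$ for a local type and $V_1(r)$ for a spread type. So every type pair has signal

$$\nu\le\|\Lambda S\|_F\,\|\Lambda S'\|_F/d\le V^*+o(1).$$

By Lemma A.5, uniformly over reorderings and masks,

$$\mathcal R\le\Psi_\gamma(V^*)+o(1),\qquad\mathbb E\hat S^2\le V^*+o(1).\tag{13}$$

*Lower bound.* In the better mode, $V_s(r')=V^*+o(1)$. Also $V^*\ge\beta^2(1-e^{-2r})^2$ is bounded away from zero, so Lemma A.7 applies. We show that $\hat S-\tilde S\to0$ in probability.

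Let $\chi$ clip its argument to $[-\Gamma,\Gamma]$, and let $X\sim\mathcal N(0,V^*)$. For each outcome of the algorithm, $\hat S$ is the average of $L$ over a block pair, and $\tilde S$ is constant on that pair. Claim 1 of Lemma A.7 thus gives

$$\mathbb E[\hat S\chi(\tilde S)]=\mathbb E[L\chi(\tilde S)]=\mathbb E[X\chi(X)]+o(1).$$

Expanding the square and using (13),

$$\mathbb E(\hat S-\chi(\tilde S))^2\le\mathbb E(X-\chi(X))^2+o(1).$$

Letting $\Gamma\to\infty$ proves the claim. By claim 2 of Lemma A.7, Algorithm 1 has expected recall $\Psi_\gamma(V^*)+o(1)$. By (13), no outcome exceeds this value by more than $o(1)$. Both assertions follow. ∎

**Proof of Theorem 4.5.** Apply Lemma A.7 in global mode with $\bar S=\tilde S$. Since $r'=r-o(1)$, some outcome has recall at least $\Psi_\gamma(V_1(r))-o(1)$. Tightness follows from Lemma A.1 and Theorem 4.3 with $\tau=0$. ∎

**Proof of Corollary 4.6.** When the blocks are the regions, all types are local and $r_0=0$. Then (12) and Lemma A.5 give the upper bound, with $V=V_\sigma(0)=\tau^4\beta^2$. For $\tau>0$, Lemma A.7 in local mode gives the matching lower bound, since $r'=0$. For $\tau=0$, a random mask does so. Comparing with Theorem 4.3 gives the criterion, because $\Psi_\gamma$ is continuous and strictly increasing. ∎

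**Proof of Corollary 4.7.** Run Step 2 in global mode with all rates equal to $r'$. The replacement by ideal codewords in Lemma A.7 uses only $\sum_aR_a\le dr'$. It gives $|x-\hat x|^2/d=e^{-2r}+o(1)$ in probability.

Project each $\hat x$ onto the ball of radius $\max_i|x_i|=O(\sqrt d)$. This can only reduce the distances, and it makes $|x-\hat x|^2/d$ bounded. Leftover blocks contribute $o(d)$ on average. So some partition has mean within-block squared error at most $(e^{-2r}+o(1))d$, and hence so does the minimizer.

Apply Lemma A.4 to the minimizer. Splitting blocks does not increase the squared error. For each type, take $R_a$ from (11) and put $z_a=e^{-2(R_a-r)}$. Let $\operatorname{avg}$ denote the average over channels and over types, with types weighted by their densities. The error bound gives $\operatorname{avg}z_a\le1+o(1)$, and (11) gives $\operatorname{avg}\log z_a\ge-o(1)$. Hence

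$$\operatorname{avg}(z_a-1-\log z_a)=o(1).$$

The $z_a$ are bounded above, so $\operatorname{avg}(z_a-1)^2=o(1)$. Therefore $\|S-(1-e^{-2r})I\|_F=o(\sqrt d)$ on types covering a $1-o(1)$ fraction of the queries. The same holds for the keys. These type pairs have signal $\beta^2(1-e^{-2r})^2+o(1)$, and Lemma A.5 completes the proof. ∎
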